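\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{bm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\title{\LARGE \bf
When Sensor Noise Makes Person-by-Person Solutions Nearly Optimal in Finely Sampled Teams with Nested Information}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
In this paper, we study a two-agent team with nested information and finitely many states and actions. Agent 1 observes the state, and agent 2 observes it through a Gaussian sensor. A fixed time interval is sampled with period $\Delta$, so that jump probabilities, running costs, and the signal-to-noise ratio per step are of order $\Delta$. Suppose that all controlled transitions are announced to agent 2, as in remote estimation. We prove that if the mean sensor outputs of the states are affinely independent, then every sequentially person-by-person optimal strategy is within $\Delta^{1-o(1)}$ of the team optimum. The same holds for a dynamic program (DP) that minimizes over single actions and never over prescriptions. No convexity or symmetry is assumed. For every affinely dependent sensor, both conclusions fail by a constant in some system. For arbitrary controlled transitions, an affinely independent sensor gives the same bound for the DP if prescriptions are kept on a fixed, arbitrarily thin layer at the boundary of the belief simplex.
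\end{abstract}

\section{Introduction}

In a team problem, agents with different information minimize one cost \cite{radner}. A strategy profile is \textit{person-by-person optimal} if no agent can lower the cost alone. This condition involves only single-agent problems. It implies global optimality in smooth convex static teams \cite{radner}, and in the partially nested linear-quadratic teams that reduce to them \cite{hochu}. Convexity is lost when actions are discrete or when one agent can signal to another \cite{wits}. The general method for such teams is the common information approach \cite{nmt}. Its dynamic program (DP) minimizes over \textit{prescriptions}, which are maps from private information to actions, and their number is exponential in the number of values of the private information.

In this paper, we consider two agents with \textit{nested information}, so that agent 1 knows everything that agent 2 knows. Dave and Malikopoulos \cite{dave} showed that the last step of the DP for such a team needs no prescription. It splits into one minimization over the action of agent 1 and one over the action of agent 2. They raised the possibility that, for some dynamics, every step splits in this way. Their later work with Venkatesh \cite{dave2} gives a time-invariant information state and still optimizes over prescriptions. The choice of agent 1 is known to decouple once a continuation strategy is fixed \cite{malik,xie}, but one must then search over continuation strategies. Nestedness also simplifies each stage when the common belief does not depend on the strategy \cite{liuzhang}. Person-by-person DPs are available for other sharing patterns \cite{charalambous}.

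The obstacle to splitting every step is that signaling conventions reinforce themselves. If agent 2 reads silence as evidence for one state, then agent 1 stays silent in that state, even when another convention would be much cheaper. In remote estimation, individually optimal policies therefore need not be jointly optimal \cite{hajek}. The standard proofs of joint optimality assume symmetry and unimodality \cite{hajek,lipsa,nbtv}.

Our main contribution is to identify exactly which Gaussian sensors remove this obstacle in a class of finely sampled systems. States and actions are finite, and agent 1 observes the state $X_t$. Agent 2 observes $\sqrt{\Delta}\,h(X_t)$ in standard Gaussian noise. The horizon, transition rates, and cost rates are fixed while the sampling period $\Delta$ tends to zero. We prove three statements.

(1) Let the vectors $h(x)$ be affinely independent, and let every controlled transition be announced to agent 2. Then \textit{every} profile that is person-by-person optimal after all histories is within $\Delta^{1-o(1)}$ of the optimum. So is the profile of a DP that splits into the two sub-steps of \cite{dave} at every time. Signaling through silence remains possible, the costs are arbitrary, and $h$ may be as small as we like, provided that it is fixed.

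(2) If the vectors $h(x)$ are affinely dependent, then both conclusions fail by a constant for some system of this class, however large $h$ is.

(3) If the vectors are affinely independent and controlled transitions may be hidden, then the DP has the same guarantee when it keeps prescriptions at beliefs with a coordinate below $r$. Here $r>0$ is any fixed number.

The idea that noise can eliminate self-fulfilling equilibria comes from other fields. It appears in binary games with strategic complementarities \cite{fp,bfp}, in reputation games \cite{fs}, and in nondegenerate forward--backward equations with Lipschitz coefficients \cite{delarue}. The closest results are for finite-state mean field games with quadratic control costs. There, a specially designed common noise and a strong inward drift restore uniqueness \cite{bccd}, and such noise selects the minimizer in potential games \cite{cd}. In our team no noise is added, since the measurement noise of agent 2 is common to both agents by nestedness. Best responses are discontinuous and need not be monotone, so we use a different argument. By concavity of the optimal value, the regret of a best response to a nearly optimal continuation has a small integral along suitable lines of beliefs. The sensor spreads the belief along those lines. To our knowledge, this sufficient condition for global near-optimality is new in team theory.

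The paper is organized as follows. Section II describes the team. Section III develops the person-by-person and prescription approaches and gives the two estimates that connect them. Section IV presents the DP and the main theorems. Section V discusses their limits. The appendices contain the Gaussian calculations.

\section{Problem Formulation}

We fix a duration $\tau>0$ and divide it into $T$ steps of length $\Delta=\tau/T$. The state $X_t$ takes values in $\mathcal{X}=\{1,\dots,d\}$, $d\ge2$, and $X_0$ has law $\pi_0$. At each $t=0,\dots,T$, agent 2 selects $U_t^2$ from a finite set $\mathcal{U}^2$, and then agent 1 selects $U_t^1$ from a finite set $\mathcal{U}^1$. We write $a$ and $b$ for realizations of $U_t^1$ and $U_t^2$.

Each step has a controlled phase and an uncontrolled phase. The first is given by \textit{announced} rates $\lambda(x,y|a,b)\ge0$, where $y=x$ is allowed, and \textit{hidden} rates $q(x,y|a,b)\ge0$ for $y\ne x$. We set
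\begin{equation*}
q(x,x|a,b):=-\sum_{y\ne x}q(x,y|a,b)-\sum_y\lambda(x,y|a,b).
\end{equation*}
This phase produces an intermediate state $\tilde X_t$ and a public signal $E_{t+1}\in\mathcal{X}\cup\{\emptyset\}$, with
\begin{align*}
\mathbb{P}(\tilde X_t=y,E_{t+1}=y\,|\,x,a,b)&=\Delta\lambda(x,y|a,b),\\
\mathbb{P}(\tilde X_t=y,E_{t+1}=\emptyset\,|\,x,a,b)&=\I(y=x)\\
&\quad+\Delta q(x,y|a,b).
\end{align*}
The step is \textit{silent} if $E_{t+1}=\emptyset$. In the second phase, $X_{t+1}$ is drawn from row $\tilde X_t$ of $P_0:=I+\Delta Q_0$, where $Q_0$ is any Markov generator. Both agents then observe
\begin{equation}\label{sensor}
Y_{t+1}=\sqrt{\Delta}\,h(X_{t+1})+V_{t+1}.
\end{equation}
Here $h:\mathcal{X}\to\R^{d'}$ is the \textit{sensor}, and $V_{t+1}$ is a standard Gaussian vector independent of everything generated before it. This is the usual sampling of a signal in white noise.

The memories of the agents are
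\begin{align*}
M_t^2&:=\{E_{1:t},Y_{1:t},U_{0:t-1}^2\},\\
M_t^1&:=M_t^2\cup\{X_{0:t},U_{0:t-1}^1,U_t^2\}.
\end{align*}
We call a realization $m$ of $M_t^2$ a \textit{public history}. A strategy profile $\boldsymbol{g}$ consists of Borel control laws on these memories, and agent 1 may randomize. As in \cite{dave}, including $U_t^2$ in $M_t^1$ does not affect the optimal cost. For nonnegative functions $c$ and $c_f$, the performance criterion is
\begin{equation*}
\mathcal{J}(\boldsymbol{g})=\E^{\boldsymbol{g}}\Big[\Delta\sum_{t=0}^{T-1}c(X_t,U_t^1,U_t^2)+c_f(X_T,U_T^1,U_T^2)\Big].
\end{equation*}
We call $(\mathcal{U}^1,\mathcal{U}^2,\lambda,q,Q_0,c,c_f)$ the \textit{system}. Neither the system nor the sensor depends on $\Delta$.

\begin{definition}
The system has \textit{announced control} if $q(x,y|a,b)=0$ whenever $y\ne x$. The sensor is \textit{nondegenerate} if $h(1),\dots,h(d)$ are affinely independent.
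\end{definition}

\begin{remark}
Remote estimation of a finite Markov source has announced control. The source has generator $Q_0$, the action $a=1$ attempts a transmission that succeeds at rate $\lambda(x,x|1,b)$, and $b$ is an estimate. The estimator has the side information \eqref{sensor}. The information structure is non-classical, and her belief after a silent step depends on the strategy of agent 1.
\end{remark}

\begin{problem}\label{problem}
Given the system, $h$, $\pi_0$, $\tau$, and $T$, find a profile that attains $\mathcal{J}^*:=\inf_{\boldsymbol{g}}\mathcal{J}(\boldsymbol{g})$.
\end{problem}

We want to know when Problem \ref{problem} can be solved, up to an error that vanishes with $\Delta$, by optimizing one action at a time.

We use the following conventions. Measures on $\mathcal{X}$ are row vectors, $e_x$ is a unit vector, and $|\cdot|$ is the $\ell_1$ norm. We write $[\rho]:=\rho/|\rho|$, use $\circ$ for the entrywise product, and use $\|\cdot\|$ for the Euclidean norm. The number $K\ge1$ bounds all $|q(x,x|a,b)|$ and $|Q_0(x,x)|$, and $B\ge1$ bounds the total cost. Constants $C,C_0,C_1,\dots$ depend only on the system, $h$, $\tau$, and the parameter $r$ when it occurs. The value of $C$ may change between lines. We take $\Delta$ sufficiently small in terms of the same data, and set
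\begin{equation*}
\eta:=1/\log(1/\Delta).
\end{equation*}

\section{Analysis}

\subsection{The Person-by-Person Approach}

For a fixed strategy of agent 2, agent 1 faces a Markov decision process with state $(X_t,M_t^2,U_t^2)$. By the argument of \cite[Theorem 1]{dave}, the optimal cost is unchanged if his laws have the form $g_t^1(a|x,m,b)$. We consider only such laws from now on.

Given $(m,b)$, the kernel $\gamma=g_t^1(\cdot|\cdot,m,b)$ is a \textit{prescription}. Define
\begin{align*}
P^{\gamma,b}(x,y)&:=\I(y=x)+\Delta\sum_a\gamma(a|x)q(x,y|a,b),\\
\ell(v)(x)&:=\exp\big(\sqrt{\Delta}\,h(x)\cdot v-\Delta\|h(x)\|^2/2\big),\\
F(\rho,v)&:=[(\rho P_0)\circ\ell(v)].
\end{align*}
By Bayes' rule, the belief of agent 2 starts at $\Pi_0=\pi_0$ and obeys
\begin{equation}\label{filter}
\Pi_{t+1}=\begin{cases}
F(\Pi_tP^{\gamma,b},Y_{t+1}),&E_{t+1}=\emptyset,\\
F(e_y,Y_{t+1}),&E_{t+1}=y.
\end{cases}
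\end{equation}
This assigns a belief to every public history, including those that follow a deviation of agent 2.

\begin{definition}\label{def_pbp}
A profile is \textit{sequentially person-by-person optimal} if the following hold for every $t$ and every public history $m$, when all later decisions follow the profile.

1) For all $x$ and $b$, agent 1 uses only actions that minimize the expected remaining cost given $(x,m,b)$.

2) The action of agent 2 minimizes the expected remaining cost under the belief assigned to $m$.
\end{definition}

Only changes of a single action are tested. To express the first condition, let $\alpha(y)$ be the expected cost from time $t+1$ on after a silent step with $\tilde X_t=y$. Let $\nu(y)$ be that cost after $y$ is announced. For $t<T$, agent 1 minimizes over $a$ the quantity
\begin{multline}\label{A}
A(x,a,b;\alpha,\nu):=\alpha(x)+\Delta c(x,a,b)\\
+\Delta\sum_y\big(\lambda(x,y|a,b)\nu(y)+q(x,y|a,b)\alpha(y)\big).
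\end{multline}

\subsection{The Prescription Approach}

In this subsection, we recall the exact solution, which serves as our benchmark. We call $\alpha\in[0,B]^d$ a \textit{continuation vector} at time $t$ if one strategy for times $t+1,\dots,T$ has expected cost $\alpha(y)$ given $\tilde X_t=y$, for every $y$. Define
\begin{align*}
J_T^*(\pi)&:=\min_b\sum_x\pi(x)\min_a c_f(x,a,b),\\
G_t(\rho)&:=|\rho|\,\E\big[J_{t+1}^*(F(\rho,Y_{t+1}))\big],\qquad\tilde X_t\sim[\rho],\\
\bar c_t(x,a,b)&:=c(x,a,b)+\sum_y\lambda(x,y|a,b)G_t(e_y),\\
\Phi_t(\pi,b,\gamma)&:=\Delta\sum_{x,a}\pi(x)\gamma(a|x)\bar c_t(x,a,b)+G_t(\pi P^{\gamma,b}),\\
J_t^*(\pi)&:=\min_{b,\gamma}\Phi_t(\pi,b,\gamma),
\end{align*}
with $G_t(0):=0$.

\begin{lemma}\label{lem_dp}
We have $\mathcal{J}^*=J_0^*(\pi_0)$. If $\mathcal{K}_t$ is the closure of the set of continuation vectors at time $t$, then
\begin{equation}\label{concave}
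G_t(\rho)=\min_{p\in\mathcal{K}_t}\rho\cdot p,\qquad\rho\ge0.
\end{equation}
The minimum of $\Phi_t$ is attained at a deterministic prescription.
\end{lemma}

\begin{proof}
A coordinator who sees $M_t^2$ and selects $(b,\gamma)$ faces a partially observed Markov decision process with filter \eqref{filter} \cite{nmt}. The recursion above is its DP \cite{kv}. Thus $G_t([\rho])$ is the least expected cost from time $t+1$ on when $\tilde X_t\sim[\rho]$. The cost of a fixed strategy is linear in this law, which gives \eqref{concave}. Hence $\Phi_t$ is concave in $\gamma$ and is minimized at an extreme point.
\end{proof}

\subsection{The Regret of a Best Response}

Next, we bound the regret of agent 1 when he responds to a continuation that is within $W$ of optimal. At a given belief, this regret can be much larger than $\Delta W$. We show that it has order $\Delta(W+\Delta)$ after integration along suitable lines. Let $C_0:=\max c+6KB$.

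\begin{definition}\label{def_thin}
A function of the belief is \textit{$w$-thin} if it has the form
\begin{equation*}
f(\pi)=\pi(x)\,u(\pi P^{\gamma^*,b})
\end{equation*}
for some $x$, $b$, and deterministic $\gamma^*$, with the following properties. The function $u:\R_+^d\setminus\{0\}\to[0,C_0]$ is Borel and invariant under positive scaling. For some $a$, the vector
\begin{equation}\label{beta}
\beta:=q(x,\cdot|a,b)-q(x,\cdot|\gamma^*(x),b)
\end{equation}
is nonzero, and every line $\rho_s=\rho+s\beta$ in $\R^d$ satisfies
\begin{equation}\label{line}
\int_{\{s\,:\,\rho_s\ge0,\ 0<|\rho_s|\le3\}}u(\rho_s)\,ds\le3w.
\end{equation}
\end{definition}

\begin{lemma}\label{lem_regret}
Fix $t<T$ and $W\in[0,B]$, and let $w:=2W+8KB\Delta$. There is a sum $f$ of at most $C$ functions, each $w$-thin, with the following property. Let $\pi$ be any belief, and let $(b,\gamma^*)$ minimize $\Phi_t(\pi,\cdot,\cdot)$, with $\gamma^*$ deterministic. Suppose that:

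1) $\alpha$ is a continuation vector, and $\hat\rho\cdot\alpha\le G_t(\hat\rho)+W$ for some $\hat\rho\ge0$ with $|\hat\rho-\pi|\le2K\Delta$;

2) $0\le\nu(y)-G_t(e_y)\le W$ for all $y$;

3) for all $x$, $\gamma(\cdot|x)$ is supported on minimizers of $A(x,\cdot,b;\alpha,\nu)$.

Then
\begin{equation}\label{regret}
\Phi_t(\pi,b,\gamma)-J_t^*(\pi)\le\Delta\big(KW+f(\pi)\big).
\end{equation}
\end{lemma}

\begin{proof}
We first construct $f$. For each tuple $(x,a,b,\gamma^*)$, take $\beta$ from \eqref{beta} and set
\begin{align*}
\kappa&:=\bar c_t(x,a,b)-\bar c_t(x,\gamma^*(x),b)-KW,\\
D(\rho)&:=\max\{\kappa+\beta\cdot p:\ p\in\mathcal{K}_t,\ \rho\cdot p=G_t(\rho)\}.
\end{align*}
Let $u(\rho):=\max\{D(\rho),0\}$ if
\begin{equation}\label{cap}
G_t(\rho+s\beta)+s\kappa\le G_t(\rho)+w|\rho|
\end{equation}
for all $s\ge0$ with $\rho+s\beta\ge0$. Let $u(\rho):=0$ otherwise. The function $D$ is upper semicontinuous, and rational $s$ suffice in \eqref{cap}, so $u$ is Borel. It is scale invariant, and it is at most $C_0$ because $|\beta|\le4K$. If $\beta=0$, then either $D=\kappa\le0$ or \eqref{cap} fails for large $s$, so $u=0$.

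Suppose that $\beta\ne0$, and fix a line $\rho_s$. The function $\varphi(s):=G_t(\rho_s)+s\kappa$ is concave, and $D(\rho_s)$ is a supergradient of it at $s$. Let $s_1<s_2$ be points of the domain in \eqref{line} at which $u>0$. Since $D(\rho_{s_2})>0$, the function $\varphi$ increases on $[s_1,s_2]$. Applying \eqref{cap} at $\rho_{s_1}$ gives
\begin{equation*}
\int_{s_1}^{s_2}u(\rho_s)\,ds\le\varphi(s_2)-\varphi(s_1)\le3w.
\end{equation*}
This proves \eqref{line}. Let $f(\pi)$ be the sum of $\pi(x)u(\pi P^{\gamma^*,b})$ over all tuples.

Now take data as in the lemma, and put $\rho^*:=\pi P^{\gamma^*,b}$. Fix $x$ and $a$ with $\gamma(a|x)>0$. Comparing $a$ with $\gamma^*(x)$ in \eqref{A} and using 2), we obtain
\begin{equation*}
\kappa+\beta\cdot\alpha\le0.
\end{equation*}
The map $\rho\mapsto\rho\cdot\alpha-G_t(\rho)$ is $B$-Lipschitz by \eqref{concave}, and $|\rho^*-\hat\rho|\le4K\Delta$. Therefore, for $s\ge0$ with $\rho^*+s\beta\ge0$,
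\begin{align*}
G_t(\rho^*+s\beta)+s\kappa&\le\rho^*\cdot\alpha+s(\kappa+\beta\cdot\alpha)\\
&\le G_t(\rho^*)+W+4KB\Delta.
\end{align*}
Since $|\rho^*|\ge1/2$, condition \eqref{cap} holds at $\rho^*$.

Finally, let $p$ attain \eqref{concave} at $\rho^*$. We have just shown that $\kappa+\beta\cdot p\le u(\rho^*)$ whenever $\gamma(a|x)>0$. From $G_t(\pi P^{\gamma,b})\le\pi P^{\gamma,b}\cdot p$, we get
\begin{multline*}
\Phi_t(\pi,b,\gamma)-\Phi_t(\pi,b,\gamma^*)\\
\le\Delta\sum_{x,a}\pi(x)\gamma(a|x)\,(KW+\kappa+\beta\cdot p),
\end{multline*}
where $\kappa$ and $\beta$ belong to the tuple $(x,a,b,\gamma^*)$. This proves \eqref{regret}.
\end{proof}

The function $f$ does not depend on $\alpha$ or $\nu$. This is what allows us to treat strategies that depend on the whole public history.

\subsection{The Effect of the Sensor}

A nondegenerate sensor prevents the belief from concentrating where a thin function is large, whatever the agents do.

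\begin{lemma}\label{lem_occ}
Let the sensor be nondegenerate. Suppose that either (i) the system has announced control and $r=0$, or (ii) the system is arbitrary and $r>0$. Let $f$ be $w$-thin, with $w\ge\Delta$. Start the team at time $t$ from any belief, under any profile. For $s>t$, let $\Sigma_{t,s}$ be the event that $E_{t+1}=\dots=E_s=\emptyset$ and $\min_x\Pi_s(x)\ge r$. Then
\begin{equation}\label{occ}
\E\big[f(\Pi_s)\,\I(\Sigma_{t,s})\big]\le Cw\Big(\frac1{\sqrt{(s-t)\Delta}}+\frac1{\sqrt\eta}\Big).
\end{equation}
\end{lemma}

\begin{proof}
See Appendices A--C.
\end{proof}

\section{The Dynamic Program}

In this section, we define a DP with two sub-steps at every time. We then prove one bound that covers this DP and all profiles of Definition \ref{def_pbp}.

\subsection{The Value Functions}

At time $T$, let $J_T^1(x,\pi,b):=\min_a c_f(x,a,b)$, and let $g_T^1$ select a minimizer. At every time $t$, the sub-step of agent 2 is
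\begin{equation}\label{step2}
J_t^2(\pi):=\min_b\sum_x\pi(x)J_t^1(x,\pi,b),
\end{equation}
with minimizer $g_t^2(\pi)$. For $t<T$ and nonzero $\rho\ge0$, put $\Pi':=F(\rho,Y_{t+1})$ and
\begin{align*}
\alpha_t^\rho(y)&:=\E\big[J_{t+1}^1\big(X_{t+1},\Pi',g_{t+1}^2(\Pi')\big)\,\big|\,\tilde X_t=y\big],\\
\nu_t(y)&:=\alpha_t^{e_y}(y).
\end{align*}
The sub-step of agent 1 is
\begin{equation}\label{step1}
g_t^1(x,\pi,b)\in\arg\min_a A(x,a,b;\alpha_t^\pi,\nu_t).
\end{equation}
With $\gamma:=g_t^1(\cdot,\pi,b)$ and $\rho:=\pi P^{\gamma,b}$, his value function is
\begin{equation}\label{value1}
J_t^1(x,\pi,b):=A(x,\gamma(x),b;\alpha_t^\rho,\nu_t).
\end{equation}
Ties are broken by any Borel rule.

In \eqref{step1}, agent 1 ignores the effect of the current prescription on the belief. Equation \eqref{value1} then records the true cost of his choice. By backward induction, $J_t^1$ is the expected remaining cost of these laws when the belief is updated by \eqref{filter}. In particular, each $\alpha_t^\rho$ is a continuation vector.

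We call this recursion $\mathrm{DP}_0$. For each $(\pi,b)$, it compares $d\,|\mathcal{U}^1|$ numbers, in place of $|\mathcal{U}^1|^d$ prescriptions, and it solves no fixed-point equation. For $r>0$, the recursion $\mathrm{DP}_r$ differs only at beliefs with $\min_x\pi(x)<r$. There, \eqref{step1} is replaced by a deterministic prescription $\gamma$ that minimizes the $\pi$-average of \eqref{value1}.

\subsection{Near-Optimality of the Dynamic Program}

\begin{theorem}\label{thm_main}
Fix a system, a duration $\tau$, and a nondegenerate sensor. For all sufficiently small $\Delta$ and all $\pi_0$,
\begin{equation}\label{main}
\mathcal{J}(\boldsymbol{g})\le\mathcal{J}^*+\Delta\exp\big(C\sqrt{\log(1/\Delta)}\big)
\end{equation}
in each of the following cases:

1) the system has announced control, and $\boldsymbol{g}$ is any sequentially person-by-person optimal profile;

2) the system has announced control, and $\boldsymbol{g}$ is generated by $\mathrm{DP}_0$;

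3) the system is arbitrary, $r>0$ is fixed, and $\boldsymbol{g}$ is generated by $\mathrm{DP}_r$.
\end{theorem}

\begin{proof}
Put $r=0$ in cases 1) and 2). A \textit{node} at time $t$ is a public history in case 1), and an arbitrary belief in the other cases. At a node $n$ with belief $\pi$, let $R_t(n)\ge0$ be the expected remaining cost of $\boldsymbol{g}$ minus $J_t^*(\pi)$. Let $W_t:=\sup_nR_t(n)\le B$. The two minimizations at time $T$ give $W_T=0$.

\textit{Step 1: an auxiliary profile.} At a node $n$ with belief $\pi$, select in a Borel way a minimizer $(b,\gamma^*)$ of $\Phi_t(\pi,\cdot,\cdot)$, with $\gamma^*$ deterministic. If $\min_x\pi(x)\ge r$, let $\gamma$ be the prescription that $\boldsymbol{g}$ uses at $n$ in response to $b$. Otherwise, let $\gamma:=\gamma^*$. The auxiliary profile plays $(b,\gamma)$ at every node.

Put $\rho:=\pi P^{\gamma,b}$. Let $\alpha'$ and $\nu$ be the silent and announced continuation costs of returning to $\boldsymbol{g}$ after this one step. Agent 2 minimizes over her action, and $\mathrm{DP}_r$ also minimizes over $\gamma$ when $\min_x\pi(x)<r$. Hence the remaining cost of $\boldsymbol{g}$ at $n$ is at most
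\begin{multline}\label{onestep}
\sum_{x,a}\pi(x)\gamma(a|x)A(x,a,b;\alpha',\nu)\\
\le\Phi_t(\pi,b,\gamma)+K\Delta W_{t+1}+\big(\rho\cdot\alpha'-G_t(\rho)\big).
\end{multline}
Here we used that $\nu(y)-G_t(e_y)$ is an average of $R_{t+1}$, so it lies in $[0,W_{t+1}]$. In the same way, Bayes' rule gives
\begin{equation}\label{silent}
\rho\cdot\alpha'-G_t(\rho)=\E\big[R_{t+1}\,\I(E_{t+1}=\emptyset)\,\big|\,n\big],
\end{equation}
where the expectation is under the auxiliary profile.

\textit{Step 2: the regret of one step.} If $\min_x\pi(x)<r$, then $\Phi_t(\pi,b,\gamma)=J_t^*(\pi)$. Otherwise, we apply Lemma \ref{lem_regret} with $W=W_{t+1}$, and write $f_t$ for the resulting function. In case 1), we take $\alpha=\alpha'$ and $\hat\rho=\rho$, and the first hypothesis follows from \eqref{silent}. In cases 2) and 3), we take $\alpha=\alpha_t^\pi$ and $\hat\rho=\pi$. The first hypothesis then holds because $\pi\cdot\alpha_t^\pi-G_t(\pi)$ is an average of $R_{t+1}$. The third hypothesis is Definition \ref{def_pbp} or \eqref{step1}. With \eqref{onestep}, this gives
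\begin{multline*}
R_t(n)\le2K\Delta W_{t+1}+\Delta f_t(\pi)\,\I\big(\min_x\pi(x)\ge r\big)\\
+\E\big[R_{t+1}\,\I(E_{t+1}=\emptyset)\,\big|\,n\big].
\end{multline*}

\textit{Step 3: summation.} We iterate this inequality up to time $T$. The contribution of time $t$ is at most $C\Delta$. For each later time, we apply Lemma \ref{lem_occ} to the auxiliary profile. With $Z_t:=W_t+\Delta$, we obtain, for some $C_1\ge1$,
\begin{equation*}
Z_t\le C_1\Delta+C_1\Delta\sum_{j=1}^{T-t-1}\Big(\frac1{\sqrt{j\Delta}}+\frac1{\sqrt\eta}\Big)Z_{t+j+1}.
\end{equation*}
Let $\Lambda:=C_2/\sqrt\eta$. Comparison with an integral gives
\begin{multline*}
C_1\Delta\sum_{j\ge1}\Big(\frac1{\sqrt{j\Delta}}+\frac1{\sqrt\eta}\Big)e^{-\Lambda j\Delta}\\
\le C_1\Big(\frac2{\sqrt\Lambda}+\frac1{C_2}\Big)\le\frac12
\end{multline*}
if $C_2$ is large enough. Backward induction from $Z_T=\Delta$ now shows that $Z_t\le2C_1\Delta e^{\Lambda(T-t)\Delta}$. At $t=0$, this proves \eqref{main}.
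\end{proof}

\begin{remark}
Profiles as in case 1) exist. Working backward, choose for each $(\pi,b)$ a prescription that minimizes $\Phi_t$, with best responses at states of zero belief, and then choose the best $b$. A profitable change at a state of positive belief would lower $\Phi_t$, by \eqref{concave}. The content of case 1) is that all other such profiles have nearly the same cost.
\end{remark}

\subsection{Necessity of the Sensor Condition}

Next, we show that no amount of signal strength can replace affine independence.

\begin{theorem}\label{thm_nec}
Let $h(1),\dots,h(d)$ be affinely dependent, and let $\tau>0$. There is $\delta_0>0$ such that, for every $\delta>0$, some system with announced control and some $\pi_0$ with full support have the following property. For all sufficiently small $\Delta$, the profile $\boldsymbol{g}$ of $\mathrm{DP}_0$ is sequentially person-by-person optimal, and
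\begin{equation*}
\mathcal{J}(\boldsymbol{g})\ge\delta_0,\qquad\mathcal{J}^*\le\delta.
\end{equation*}
\end{theorem}

\begin{proof}
By affine dependence, there are disjoint nonempty sets $S,S'\subset\mathcal{X}$ and probability vectors $\omega$ on $S$ and $\omega'$ on $S'$ with
\begin{equation}\label{radon}
\sum_{x\in S}\omega(x)h(x)=\sum_{x\in S'}\omega'(x)h(x).
\end{equation}
Let $\epsilon\in(0,1)$ and $\lambda_0>0$ be parameters. Put $c_0:=\exp(-\tau\max_x\|h(x)\|^2/2)$ and $L:=2/(c_0\epsilon)$. The prior is proportional to $\epsilon$ on $S'$ and to $1$ elsewhere.

Take $Q_0=0$, $\mathcal{U}^1=\{0,1\}$, and $\mathcal{U}^2=S\cup\{*\}$. The only nonzero transition rates are $\lambda(x,x|1,b)=\lambda_0$ for $x\in S'$. Thus the state never changes. The running cost is $c(x,a,b)=a$. The terminal cost is $\I(x=b)$ for $b\in S$, and $L\,\I(x\in S')$ for $b=*$.

Let $\mathcal{B}_t$ be the set of beliefs $[\pi_0\circ\ell(v_1)\circ\dots\circ\ell(v_t)]$. By \eqref{radon}, the observations cancel in the ratio of the two geometric means below. Hence every $\pi\in\mathcal{B}_T$ satisfies
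\begin{align*}
\pi(S')&\ge\prod_{x\in S'}\pi(x)^{\omega'(x)}\ge c_0\epsilon\prod_{x\in S}\pi(x)^{\omega(x)}\\
&\ge c_0\epsilon\min_{x\in S}\pi(x).
\end{align*}
So agent 2 does not select $*$ at time $T$ on $\mathcal{B}_T$.

We claim that $J_t^1(x,\pi,g_t^2(\pi))=0$ for $x\in S'$ and $\pi\in\mathcal{B}_t$. This holds at $T$. If it holds at $t+1$, then $\alpha_t^\pi$ vanishes on $S'$ for $\pi\in\mathcal{B}_t$. In \eqref{step1}, the action $1$ then costs at least $\Delta$ more than the action $0$ at every state. Thus $\gamma\equiv0$ and $P^{\gamma,b}=I$, and \eqref{value1} gives the claim at $t$.

It follows that the belief after any public history is in $\mathcal{B}_t$ or is a unit vector. In both cases, $[\pi P^{\gamma,b}]=\pi$. So $\alpha_t^\pi$ is the true continuation vector, and $\boldsymbol{g}$ satisfies Definition \ref{def_pbp}.

Under $\boldsymbol{g}$, nothing is announced. Given $X_0=x$, the sufficient statistic $\sqrt\Delta\sum_tY_t$ has the Gaussian density $\phi_x$ with mean $\tau h(x)$ and covariance $\tau I$. Since $\pi_0\ge1/d$ on $S$,
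\begin{equation*}
\mathcal{J}(\boldsymbol{g})=\E\big[\min_{x\in S}\Pi_T(x)\big]\ge\frac1d\int\min_{x\in S}\phi_x=:\delta_0>0.
\end{equation*}

Consider instead the profile in which agent 1 plays $1$ exactly on $S'$. Agent 2 ends with $*$ if every step was silent, and with an element of $S$ otherwise. Since $\pi_0(S')\le d\epsilon$, its cost is at most
\begin{equation*}
d\epsilon\big(\tau+Le^{-\lambda_0\tau}\big)=d\epsilon\tau+(2d/c_0)e^{-\lambda_0\tau}.
\end{equation*}
This is at most $\delta$ for small $\epsilon$ and large $\lambda_0$.
\end{proof}

Theorems \ref{thm_main} and \ref{thm_nec} together give a characterization.

\begin{corollary}
For a sensor $h$ and a duration $\tau$, the following are equivalent.

1) The vectors $h(1),\dots,h(d)$ are affinely independent.

2) For every system with announced control and every prior, the excess cost of $\mathrm{DP}_0$ tends to zero with $\Delta$.

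3) For every such system and prior, the supremum of the excess cost over sequentially person-by-person optimal profiles tends to zero with $\Delta$.
\end{corollary}

\section{Discussion and Conclusions}

In this paper, we gave a class of non-classical teams in which the two sub-steps of \cite{dave} can be used at every time, with a loss that vanishes under fine sampling. For announced control, affine independence of the sensor is necessary and sufficient for this to hold in all systems. The same condition rules out sequentially person-by-person optimal profiles that are far from optimal, although the stage objective $\Phi_t$ is concave in the prescription.

The results have three limits. First, they are asymptotic. The constants depend on the sensor and the horizon, and we do not claim exact optimality for a fixed $\Delta$. Second, agent 1 observes the state, whereas \cite{dave} allows him noisy observations. Third, for hidden controlled transitions we keep prescriptions near the boundary of the simplex, and we have not proved the person-by-person statement. Near that boundary, a hidden transition can change a likelihood ratio faster than the sensor noise does. We do not know whether $r=0$ is possible for such systems.

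\begin{thebibliography}{99}

\bibitem{radner}
R.~Radner, ``Team decision problems,'' {\em Ann. Math. Statist.}, vol.~33, no.~3, pp.~857--881, 1962.

\bibitem{hochu}
Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems--Part I,'' {\em IEEE Trans. Autom. Control}, vol.~17, no.~1, pp.~15--22, 1972.

\bibitem{wits}
H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' {\em SIAM J. Control}, vol.~6, no.~1, pp.~131--147, 1968.

\bibitem{nmt}
A.~Nayyar, A.~Mahajan, and D.~Teneketzis, ``Decentralized stochastic control with partial history sharing: A common information approach,'' {\em IEEE Trans. Autom. Control}, vol.~58, no.~7, pp.~1644--1658, 2013.

\bibitem{dave}
A.~Dave and A.~A. Malikopoulos, ``A dynamic program for a team of two agents with nested information,'' arXiv:2103.10028, 2021.

\bibitem{dave2}
A.~Dave, N.~Venkatesh, and A.~A. Malikopoulos, ``Decentralized control of two agents with nested accessible information,'' arXiv:2109.11648, 2021.

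\bibitem{malik}
D.~Malik, M.~Palaniappan, J.~Fisac, D.~Hadfield-Menell, S.~Russell, and A.~Dragan, ``An efficient, generalized Bellman update for cooperative inverse reinforcement learning,'' in {\em Proc. ICML}, 2018.

\bibitem{xie}
Y.~Xie, J.~Dibangoye, and O.~Buffet, ``Optimally solving two-agent decentralized POMDPs under one-sided information sharing,'' in {\em Proc. ICML}, 2020.

\bibitem{liuzhang}
X.~Liu and K.~Zhang, ``Partially observable multi-agent reinforcement learning with information sharing,'' arXiv:2308.08705, 2023.

\bibitem{charalambous}
C.~D. Charalambous, U.~Guvercin, and S.~Djouadi, ``Private and common information states in decentralized parallel dynamic programming for delayed sharing patterns,'' arXiv:2604.23439, 2026.

\bibitem{hajek}
B.~Hajek, K.~Mitzel, and S.~Yang, ``Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm,'' {\em IEEE Trans. Inf. Theory}, vol.~54, no.~2, pp.~608--622, 2008.

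\bibitem{lipsa}
G.~M. Lipsa and N.~C. Martins, ``Remote state estimation with communication costs for first-order LTI systems,'' {\em IEEE Trans. Autom. Control}, vol.~56, no.~9, pp.~2013--2025, 2011.

\bibitem{nbtv}
A.~Nayyar, T.~Ba{\c s}ar, D.~Teneketzis, and V.~V. Veeravalli, ``Optimal strategies for communication and remote estimation with an energy harvesting sensor,'' {\em IEEE Trans. Autom. Control}, vol.~58, no.~9, pp.~2246--2260, 2013.

\bibitem{fp}
D.~Frankel and A.~Pauzner, ``Resolving indeterminacy in dynamic settings: The role of shocks,'' {\em Quart. J. Econ.}, vol.~115, no.~1, pp.~285--304, 2000.

\bibitem{bfp}
K.~Burdzy, D.~M. Frankel, and A.~Pauzner, ``Fast equilibrium selection by rational players living in a changing world,'' {\em Econometrica}, vol.~69, no.~1, pp.~163--189, 2001.

\bibitem{fs}
E.~Faingold and Y.~Sannikov, ``Reputation in continuous-time games,'' {\em Econometrica}, vol.~79, no.~3, pp.~773--876, 2011.

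\bibitem{delarue}
F.~Delarue, ``On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case,'' {\em Stochastic Process. Appl.}, vol.~99, no.~2, pp.~209--286, 2002.

\bibitem{bccd}
E.~Bayraktar, A.~Cecchin, A.~Cohen, and F.~Delarue, ``Finite state mean field games with Wright--Fisher common noise,'' {\em J. Math. Pures Appl.}, vol.~147, pp.~98--162, 2021.

\bibitem{cd}
A.~Cecchin and F.~Delarue, ``Selection by vanishing common noise for potential finite state mean field games,'' {\em Comm. Partial Differential Equations}, vol.~47, no.~1, pp.~89--168, 2022.

\bibitem{kv}
P.~R. Kumar and P.~Varaiya, {\em Stochastic Systems: Estimation, Identification, and Adaptive Control}. Prentice-Hall, 1986.

\end{thebibliography}

\section*{Appendix A - Preliminaries for Lemma \ref{lem_occ}}

Let $k:=\min\{s-t,\lfloor\eta/\Delta\rfloor\}$. We condition on everything up to time $s-k$, relabel that time as $0$, and write $\pi$ for the belief there. It suffices to prove
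\begin{equation}\label{goal}
\E\big[f(\Pi_k)\,\I(\Sigma_{0,k})\big]\le Cw/\sqrt{k\Delta}+C\Delta^2
\end{equation}
uniformly in $\pi$, because $w\ge\Delta$ absorbs the last term.

By nondegeneracy, there is a linear map $\theta:\R^d\to\R^{d'}$ such that $h(y)\cdot\theta(z)-z(y)$ does not depend on $y$. Consequently,
\begin{equation}\label{shift}
\ell\big(v+\theta(z)/\sqrt\Delta\big)\ \text{ is proportional to }\ \ell(v)\circ e^{z}.
\end{equation}
Thus any positive reweighting of the belief can be produced by shifting the observation.

Call a sequence $\tilde Y_j=V_j+\sqrt\Delta\,\xi_j$, $1\le j\le k$, \textit{admissible} if $\|\xi_j\|\le C$ and $\xi_j$ is determined before $V_j$ is drawn. For any such $\xi_j$, the exponential martingale inequality and $k\Delta\le\eta$ give
\begin{equation}\label{tail}
\mathbb{P}\Big(\max_{j\le k}\Big|\sqrt\Delta\sum_{i\le j}\xi_i\cdot V_i\Big|\ge\Theta\Big)\le2\Delta^{\Theta^2/(2C^2)}.
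\end{equation}
We use two consequences for admissible sequences.

First, apply \eqref{tail} with the constant vectors $h(y)$. For a sufficiently large constant $\Theta$, outside an event of probability at most $\Delta^2$,
\begin{equation}\label{good}
e^{-\Theta}\le\prod_{i=i_1}^{i_2}\ell(\tilde Y_i)(y)\le e^{\Theta}
\end{equation}
for all $y$ and all $1\le i_1\le i_2\le k$.

Second, for every Borel $\psi$ with values in $[0,1]$,
\begin{equation}\label{girsanov}
\E[\psi(\tilde Y_{1:k})]\le C\,\E[\psi(V_{1:k})]+\Delta^2.
\end{equation}
Indeed, the $\tilde Y_j$ are independent standard Gaussians under the measure with density
\begin{equation*}
\exp\Big(-\sqrt\Delta\sum_j\xi_j\cdot V_j-\frac\Delta2\sum_j\|\xi_j\|^2\Big).
\end{equation*}
By \eqref{tail}, this density is at least $1/C$ outside an event of probability at most $\Delta^2$.

\section*{Appendix B - Proof of Lemma \ref{lem_occ}, Case (i)}

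Let $f(\pi)=\pi(x)u(\pi P^{\gamma^*,b})$ be as in Definition \ref{def_thin}. Define the uncontrolled filter
\begin{equation}\label{ref}
\rho_0:=\pi,\qquad\rho_j:=(\rho_{j-1}P_0)\circ\ell(V_j).
\end{equation}

\textit{Step 1: removing the control.} Under announced control, each $P^{\gamma,b}$ is diagonal, with entries in $[1-K\Delta,1]$. At a silent step, therefore,
\begin{equation*}
\Pi_{j-1}P^{\gamma,b}P_0=(\Pi_{j-1}P_0)\circ e^{z_j},\qquad|z_j|\le C\Delta,
\end{equation*}
where $(b,\gamma)$ is the pair used at that step and $z_j$ is zero off the support. Set $z_j=0$ at other steps. The sequence $\tilde Y_j:=Y_j+\theta(z_j)/\sqrt\Delta$ is admissible. By \eqref{shift}, on $\Sigma_{0,k}$ the belief $\Pi_k$ is the normalized output of \eqref{ref} driven by $\tilde Y$. Hence \eqref{girsanov} reduces \eqref{goal} to
\begin{equation}\label{goal2}
\E\big[f([\rho_k])\big]\le Cw/\sqrt{k\Delta}.
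\end{equation}

\textit{Step 2: the fraction of newly arrived mass.} Let
\begin{equation*}
\iota_j:=\max_y\frac{\sum_{y'\ne y}\rho_{j-1}(y')P_0(y',y)}{(\rho_{j-1}P_0)(y)}\in[0,1],
\end{equation*}
where $y$ ranges over the support of the denominator. We claim that $\E[\iota_j^2]\le C/j^2$ for $j\le k$. This is clear for $j<d$. Let $j\ge d$, and assume \eqref{good} for $V_{1:k}$.

Expand $(\rho_{j-1}P_0)(y)$ as a sum over paths $y_0,\dots,y_j=y$. Fix $y_0$ from which $y$ is reachable, and let $n_0<d$ be the distance from $y_0$ to $y$ in the graph of $Q_0$. A path with $n$ jumps has a likelihood factor between $e^{-(n+1)\Theta}$ and $e^{(n+1)\Theta}$. Its holding probabilities have a product in $[1/2,1]$, and each of its jumps has probability between $\Delta/C$ and $K\Delta$.

The $\binom{j}{n_0}$ timings of one shortest route give a total weight of at least $(j\Delta)^{n_0}/C$. The paths that jump at the last step have a total weight of at most
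\begin{equation*}
\sum_{n\ge\max\{n_0,1\}}j^{n-1}(dK\Delta)^ne^{(n+1)\Theta}\le\frac{C(j\Delta)^{n_0}}{j},
\end{equation*}
since $j\Delta\le\eta$ is small. Averaging over $y_0$ with weights $\pi(y_0)$ gives $\iota_j\le C/j$. The exceptional event has probability at most $\Delta^2\le1/j^2$, which proves the claim.

\textit{Step 3: a total variation bound.} Let $\mathcal{T}_\sigma$ multiply coordinate $x$ by $e^\sigma$. We show that, for $|\sigma|\le1$,
\begin{equation}\label{tv}
d_{\mathrm{TV}}\big([\mathcal{T}_\sigma\rho_k],[\rho_k]\big)\le C|\sigma|/\sqrt{k\Delta},
\end{equation}
where the left side is the total variation distance between the two laws.

Let $\sigma_j$ be zero for $j\le\lfloor k/2\rfloor$ and then move linearly to $\sigma_k=\sigma$. Put $\tilde\rho_j:=\mathcal{T}_{\sigma_j}\rho_j$. Then
\begin{equation*}
\tilde\rho_j=(\tilde\rho_{j-1}P_0)\circ\ell(V_j)\circ e^{z_j},
\end{equation*}
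where now $z_j$ is zero off the support and, on the support,
\begin{equation*}
e^{z_j(y)}=\frac{e^{\sigma_j\I(y=x)}\,(\rho_{j-1}P_0)(y)}{\big((\mathcal{T}_{\sigma_{j-1}}\rho_{j-1})P_0\big)(y)}.
\end{equation*}
In the denominator, the mass that stays at $y$ has been multiplied by $e^{\sigma_{j-1}\I(y=x)}$. The rest is a fraction at most $\iota_j$ of $(\rho_{j-1}P_0)(y)$, and its multiplier differs from this one by a factor in $[e^{-|\sigma|},e^{|\sigma|}]$. Thus $z_j=0$ for $j\le\lfloor k/2\rfloor$, and $|z_j|\le C|\sigma|(1/k+\iota_j)$ for the other $j$.

By \eqref{shift}, $[\tilde\rho_k]$ is the normalized output of \eqref{ref} driven by $V_j+\theta(z_j)/\sqrt\Delta$. Each $z_j$ depends only on $V_{1:j-1}$. By the chain rule, the relative entropy of this driving sequence with respect to $V_{1:k}$ is
\begin{equation*}
\frac1{2\Delta}\sum_j\E\|\theta(z_j)\|^2\le\frac{C\sigma^2}{k\Delta},
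\end{equation*}
where we used Step 2. Pinsker's inequality gives \eqref{tv}.

\textit{Step 4: integration along lines.} Under announced control, $\beta=\beta_0e_x$ with $0<|\beta_0|\le K$. Let $\mu$ be any belief, and put $\rho^*:=\mu P^{\gamma^*,b}$. For $\sigma\in[0,1]$,
\begin{equation*}
f([\mathcal{T}_\sigma\mu])\le2e^\sigma\rho^*(x)\,u(\mathcal{T}_\sigma\rho^*).
\end{equation*}
The point $\mathcal{T}_\sigma\rho^*$ has mass at most $3$, and it equals $\rho^*+s\beta$ with $s=(e^\sigma-1)\rho^*(x)/\beta_0$. Changing variables and using \eqref{line}, we get
\begin{equation}\label{local}
\int_0^1f([\mathcal{T}_\sigma\mu])\,d\sigma\le6Kw.
\end{equation}

Let $H(\sigma):=\E[f([\mathcal{T}_\sigma\rho_k])]$, which is continuous by \eqref{tv}. Define
\begin{equation*}
\bar f(\mu):=\int_0^1(1-\sigma')f([\mathcal{T}_{\sigma'}\mu])\,d\sigma'\in[0,6Kw].
\end{equation*}
The function
\begin{equation*}
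\sigma\mapsto\E\big[\bar f([\mathcal{T}_\sigma\rho_k])\big]=\int_0^1(1-\sigma')H(\sigma+\sigma')\,d\sigma'
\end{equation*}
has derivative $\int_0^1H-H(0)$ at zero. By \eqref{tv}, this derivative is at most $Cw/\sqrt{k\Delta}$ in absolute value. By \eqref{local}, $\int_0^1H\le6Kw$. This proves \eqref{goal2}. \qed

\section*{Appendix C - Proof of Lemma \ref{lem_occ}, Case (ii)}

\textit{Step 1: localization.} The actual observations $Y_{1:k}$ are admissible. Assume \eqref{good} for them, and assume that all $k$ steps are silent. The matrices $P^{\gamma,b}P_0$ have diagonal entries in $[1-2K\Delta,1]$ and other entries at most $2K\Delta$. Expand their product with the likelihoods over paths, as in Appendix B. A path without jumps has weight in $[e^{-\Theta}/2,e^\Theta]$. From any initial state, the paths with jumps have total weight at most
\begin{equation*}
\sum_{n\ge1}(2dK\eta)^ne^{(n+1)\Theta}\le C\eta.
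\end{equation*}
Hence, for some $C_3\ge1$, all $j\le k$, and all $y$,
\begin{equation*}
\pi(y)/C_3\le\Pi_j(y)\le C_3(\pi(y)+\eta).
\end{equation*}
We may assume that $\eta\le r/(2C_3)$. If $\min_y\pi(y)<r/(2C_3)$, then $\mathbb{P}(\Sigma_{0,k})\le\Delta^2$, and \eqref{goal} follows. Otherwise, all coordinates of all $\Pi_j$ are at least $r':=r/(2C_3^2)$ on the event under consideration.

\textit{Step 2: removing the dynamics.} If step $j$ is silent and $\min_y\Pi_{j-1}(y)\ge r'$, define $z_j$ by
\begin{equation*}
\Pi_{j-1}P^{\gamma,b}P_0=\Pi_{j-1}\circ e^{z_j}.
\end{equation*}
Otherwise, set $z_j=0$. Then $|z_j|\le C\Delta$, so $Y_j+\theta(z_j)/\sqrt\Delta$ is admissible. Let $\Pi^\circ:=[\pi\circ\ell(V_1)\circ\dots\circ\ell(V_k)]$. By Step 1, \eqref{shift}, and \eqref{girsanov}, it suffices to prove
\begin{equation}\label{goal3}
\E\big[f(\Pi^\circ)\,\I(\min_y\Pi^\circ(y)\ge r)\big]\le Cw/\sqrt{k\Delta}.
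\end{equation}

\textit{Step 3: integration along lines.} The $d-1$ variables $\log(\Pi^\circ(y)/\Pi^\circ(d))$, $y<d$, are jointly Gaussian. By nondegeneracy, their covariance is $k\Delta$ times a fixed nonsingular matrix. Multiply $\Pi^\circ$ by an independent scalar with a fixed smooth density supported in $[1,2]$, and let $\phi$ be the density of the resulting vector. Let $\chi$ be a fixed, smooth, scale-invariant function on the open orthant, with values in $[0,1]$. We choose it equal to $1$ where $\min_y[\rho](y)\ge r$, and to $0$ where $\min_y[\rho](y)\le r/2$.

The log-ratios and the mass are smooth coordinates on a fixed compact set that contains the support of $\chi\phi$. Differentiating the Gaussian density therefore gives
\begin{equation*}
\int\|\nabla(\chi\phi)\|\,d\rho\le C/\sqrt{k\Delta}.
\end{equation*}
Put $\beta':=\beta(P^{\gamma^*,b})^{-1}$, so that $0<\|\beta'\|\le C$. By \eqref{line}, the restriction of $\rho\mapsto u(\rho P^{\gamma^*,b})$ to the support of $\chi\phi$ has integral at most $3w$ along every line $\rho+s\beta'$. Also,
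\begin{equation*}
(\chi\phi)(\rho)\le\int\big|\beta'\cdot\nabla(\chi\phi)\big|(\rho+s\beta')\,ds.
\end{equation*}
By Fubini's theorem, the left side of \eqref{goal3} is at most
\begin{equation*}
\int u(\rho P^{\gamma^*,b})\,(\chi\phi)(\rho)\,d\rho\le3w\int\big|\beta'\cdot\nabla(\chi\phi)\big|\,d\rho.
\end{equation*}
This proves \eqref{goal3} and completes the proof of Lemma \ref{lem_occ}. \qed

\end{document}
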